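# Multilevel Analyses of Clustered SMARTs Beyond the Embedded Adaptive Interventions: Identification and Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a prototypical clustered sequential, multiple assignment, randomized trial (SMART), responding clusters never receive the second-stage augmentation. Standard analyses therefore cannot evaluate a more generous response cutoff, or a policy of augmenting every cluster. We show that the nesting of measurements within individuals within clusters can remove this limitation. We assume bounded outcomes and at least two members per cluster, who are independent and identically distributed given the cluster. No outcome model is assumed. For common response rules, a condition on the observed law of two members' measurements then identifies the mean outcome under every second-stage rule. For Gaussian measurements, with response defined by the cluster mean of a score, we determine the minimax exponent for universal augmentation as the value of an extremal problem. When only the score is retained, we solve this problem explicitly in terms of cluster size and intraclass correlation, and the rate is always polynomially slower than $N^{-1/2}$. Repeated measurements can change the rate itself. In terms of an explicit variance share $\omega$, every finite increase of the cutoff is estimable at rate $N^{-1/2}$ if and only if $\omega>0$. Universal augmentation is estimable at that rate if $\omega>1/2$, and only polynomially more slowly if $\omega<1/2$.

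## 1 Introduction

A clustered adaptive intervention (cAI) specifies how support for a school or clinic should change with its progress. Clustered SMARTs are run in order to build good cAIs. Their analysis relies on positivity: a cAI can be evaluated if each treatment it recommends could have been assigned in the trial (Orellana et al., 2010; NeCamp et al., 2017). In the prototypical design, this excludes every cAI that augments a responder. The trial thus appears unable to say whether augmentation should have been offered more widely.

Durham et al. (2026) developed a three-level analysis of these trials, extending the longitudinal methods of Lu et al. (2016). They model within-person and between-person covariance, and find empirically that repeated measurements can shorten confidence intervals for the embedded cAIs. Those gains are constant factors.

The primary contribution of this manuscript is to show that the same structure also determines which cAIs can be evaluated, and at what rate. Response is computed from all members of a cluster. An individual's eligibility for augmentation therefore depends partly on chance variation in the other members, whom we call peers. Theorem 1 turns this variation into identification. For Gaussian measurements and a cluster-mean response rule, Theorem 2 gives the minimax exponent. Theorem 3 determines when repeated measurements give the parametric exponent, and Theorem 4 computes the exponent without them.

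The closest earlier idea is noise-induced randomization in regression discontinuity designs (Eckles et al., 2020). It uses a known noise law and assumes that an individual's noise is independent of their potential outcomes given a latent variable. Here, outcomes may depend arbitrarily on an individual's own measurements, and identification needs no known noise law. Rokkanen (2015) and Morell et al. (2026) extrapolate from a cutoff using latent-variable models. Altonji and Matzkin (2005) and Arkhangelsky and Imbens (2019) adjust for cluster heterogeneity through cluster-level summaries. Our $N^{-1/2}$ estimator applies the latter authors' sufficient-statistic idea, and our use of peers resembles proxy identification (Miao et al., 2018).

The proofs use the modulus-of-continuity method of Donoho (1994). Khan and Tamer (2010) study slow rates under weak overlap. Grabovsky and Hovsepyan (2019) obtain sharp power laws for other analytic continuation problems.

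## 2 Motivating Example: Responders in ASIC

The Adaptive School-Based Implementation of CBT (ASIC) study randomized 94 high schools (Kilbourne et al., 2018). Only non-responding schools could receive *Facilitation*. One school professional with low therapy delivery was enough to make a school a non-responder (Pan et al., 2024).

Consequently, a professional who was doing well could receive Facilitation because a colleague was not. Such professionals are not representative of responding schools, since a struggling colleague says something about the school. However, the trial observes how colleagues' measurements covary in *every* school. We ask when this suffices to correct the selection.

## 3 Clustered SMARTs and Non-Embedded Adaptive Interventions

### 3.1 Observed Data

Fix a first-stage option, and consider the $N$ independent and identically distributed clusters assigned to it. Each has $n\ge2$ members. Member $j$ has measurements $H_j\in\mathbb R^T$ collected up to the second decision point. Write $H=(H_1,\dots,H_n)$.

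A cluster is a non-responder if $H\in\mathcal N$, a known set that is symmetric in the members. An independent fair coin assigns non-responders to augmentation ($A=1$) or continuation ($A=-1$). Responders have $A=-1$.

### 3.2 Potential Outcomes and Target Estimands

Let $Y_j(a)\in[-1,1]$ be member $j$'s outcome under option $a$. It may be an end-of-study value, a slope, or an area under the curve. We observe $H$, $A$, and all $Y_j(A)$.

A cAI is a symmetric function $\pi(H)\in[0,1]$ giving the probability of augmentation. Its marginal mean is
$$\mu(\pi)=\mathbb E\big[\pi(H)Y_1(1)+\{1-\pi(H)\}Y_1(-1)\big].$$
The embedded cAIs are $\pi=0$ and $\pi=1_{\mathcal N}$. *Universal augmentation* is $\pi=1$. The term involving $Y_1(-1)$ can be estimated with weights at most 2, so only the first term is difficult.

## 4 Modeling

### 4.1 Multilevel Structure

**Assumption 1.** Given an unobserved cluster variable $\Theta$, the triples $(H_j,Y_j(1),Y_j(-1))$, $j=1,\dots,n$, are independent and identically distributed.

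The variable $\Theta$ is unrestricted. The assumption excludes a direct effect of one member's idiosyncratic measurements on another member's potential outcomes. It holds by design when members are sampled with replacement from a roster of fixed measurements and potential outcomes, with $\Theta$ the roster.

### 4.2 Gaussian Measurements

The results on rates also use the following assumption.

**Assumption 2.** Given $\Theta$, $H_j\sim N(\nu+\Gamma U,\Sigma)$, where $U=U(\Theta)\sim N(0,I_k)$, $\Gamma$ has rank $k$, and $\Sigma$ is positive definite. The score $S_j=v^\top(H_j-\nu)$ has variance 1 and intraclass correlation $\rho\in(0,1)$. With
$$D=1+(n-1)\rho,\qquad \bar S=(nD)^{-1/2}\textstyle\sum_jS_j,$$
the non-response set is $\mathcal N=\{\bar S\le c\}$ for a fixed $c\in\mathbb R$.

The between-person covariance is $\Gamma\Gamma^\top$. The exchangeable between-person structure of Durham et al. has $k=1$.

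Put $J=\Gamma^\top\Sigma^{-1}\Gamma$ and $\Lambda=(I+J)^{-1}-(I+nJ)^{-1}$. Let $Z$ be $H_1$ standardized to $N(0,I_T)$, and define
$$X=\Lambda^{-1/2}\{\mathbb E[U\mid H]-\mathbb E[U\mid H_1]\},\qquad \tilde U=\Lambda^{-1/2}\{U-\mathbb E[U\mid H_1]\}.$$
Gaussian conditioning gives
$$\tilde U\mid H\sim N(X,\Omega^{-1}),\qquad \Omega=(n-1)J(I+J)^{-1},$$
$$\bar S=\alpha^\top Z+\gamma^\top X+\sqrt\omega\,\xi.\tag{1}$$
Here $Z,X,\xi$ are independent and standard normal, $\alpha\ne0$, and $|\alpha|^2+|\gamma|^2+\omega=1$. The last term of (1) comes from the peers' residuals after generalized least squares on $\Gamma$. Thus
$$\omega=\frac{n-1}{nD}\,v^\top(\Sigma-\Gamma J^{-1}\Gamma^\top)v\ \le\ \bar\omega:=\frac{(n-1)(1-\rho)}{nD}.$$
In words, $\bar\omega$ is the share of the variance of $\bar S$ due to peer noise, and $\omega$ is the share that the measurements reveal to be peer noise. When $T=1$, we have $\omega=0$.

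## 5 Identification

For bounded $f$, define the between-person seminorm by
$$\|f\|_B^2=\mathbb E[f(H_1)f(H_2)]=\mathbb E\big[\mathbb E\{f(H_1)\mid\Theta\}^2\big].$$
Call $L\subset\mathbb R^T$ *determining* if every bounded function can be approximated in this seminorm by bounded functions vanishing outside $L$. This is a property of the observed law of $(H_1,H_2)$.

**Theorem 1.** *Suppose Assumption 1 holds.*

*(a) Suppose $\mathbb R^T$ is a countable union of sets $C$, each having a determining set $L$ with $C\times L^{n-1}\subset\mathcal N$. Then the observed law identifies $\mu(\pi)$ for every $\pi$.*

*(b) If $(H_1,H_2)$ is nonsingular Gaussian, every set of positive Lebesgue measure is determining.*

*(c) Let $n=2$, let $H_j$ take finitely many values, and let non-response mean that some $H_j$ lies in $L$. Suppose some $h_0\notin L$ has $\mathbb P(H_j=h_0\mid\Theta)$ bounded away from zero. If $L$ is not determining, there are two outcome laws with the same observed law and different $\mu(\pi)$ for some $\pi$.*

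Part (a) covers the rule "at least $l$ members lie in $L$" whenever $l\le n-1$ and $L$ is determining. Together with (b), it covers a threshold on the mean of Gaussian scores: any bounded own score is offset by sufficiently low peer scores.

## 6 Estimation

### 6.1 The Minimax Exponent

Fix the parameters in Assumption 2, as well as $n$ and $T$. Let $r_N(\pi)$ be the infimum of radii $r$ for which some estimator satisfies
$$\mathbb P(|\hat\mu-\mu(\pi)|>r)\le0.05$$
under every law obeying Assumptions 1 and 2. The parameters are treated as known. Appendix A6 shows that estimating them preserves the exponents when $k$ is known.

For $s\in\mathbb R^T$ and $x\in\mathbb R^k$, put
$$V(s,x)=\frac{|s|^2+|x|^2}{2}+\frac{(\alpha^\top s+\gamma^\top x)_+^2}{2\omega}.$$
When $\omega=0$, the last term is zero if its numerator is zero, and infinite otherwise. The function $V$ measures how rarely non-responders occur near large values of $(Z,X)$.

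Let $\mathcal S_s$ be the set of plurisubharmonic functions $u$ on $\mathbb C^k$ (subharmonic functions when $k=1$) satisfying, for all real $x,y$,
$$u(x+iy)\le\tfrac12y^\top\Omega y,\qquad u(x)\le\tfrac12V(s,x)-1.$$
Define
$$\kappa=\inf\Big\{\tfrac12(|s|^2+|x|^2)-u(x):\ s\in\mathbb R^T,\ x\in\mathbb R^k,\ u\in\mathcal S_s\Big\}.\tag{2}$$
Taking $u=-1$ and $s=x=0$ shows that $\kappa\le1$.

**Theorem 2.** *Under Assumptions 1 and 2, as $N\to\infty$,*
$$r_N(1)=N^{-\kappa/2+o(1)}\qquad\text{and}\qquad\sup_\pi r_N(\pi)=N^{-\kappa/2+o(1)}.$$
*The upper bounds are attained by weighted means of the observed outcomes, with weights that may be negative.*

### 6.2 The Role of Repeated Measures

**Theorem 3.** *Suppose Assumptions 1 and 2 hold.*

*(a) Let $\pi=1\{\bar S\le c'\}$ with $c<c'<\infty$. Then $r_N(\pi)=O(N^{-1/2})$ if and only if $\omega>0$.*

*(b) If $\omega>1/2$, then $\sup_\pi r_N(\pi)=O(N^{-1/2})$. If $\omega<1/2$, then $\kappa<1$.*

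*(c) $\min(1,2\omega)\le\kappa\le\min(1,2\bar\omega)$.*

In particular, $\kappa=1$ exactly when $\omega\ge1/2$. The bounds in (c) converge to each other as the smallest eigenvalue of $J$ grows with $n$ and $\rho$ fixed.

For example, take the doubly exchangeable structure of Durham et al., with within-person correlation $\rho_w$ and between-person correlation $\rho_b$, where $0<\rho_b\le\rho_w<1$. If the score is the latest measurement, then
$$\omega=\frac{n-1}{n}\cdot\frac{T-1}{T}\cdot\frac{1-\rho_w}{1+(n-1)\rho_b}.$$
One baseline measurement therefore makes every finite cutoff estimable at rate $N^{-1/2}$. With $n=10$, $T=9$, $\rho_w=0.2$ and $\rho_b=0.02$, we have $\omega\approx0.54$, so every cAI is estimable at that rate.

### 6.3 Comparison with Static Analysis

Call an analysis *static* if it retains only the scores $S_j$ from the measurements $H_j$. Put $a=(n-1)\rho$ and $\beta=\{D/(n-D)\}^{1/2}$. For $\tau>0$ with $2a\sinh^2\tau>1$, define
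$$z_j=\frac{2}{2a\sinh^2(j\tau)-1},\qquad z(t)=-1+\sum_{j\ge1}z_j\cosh(jt),$$
$$p(t)=a\sum_{j\ge1}z_j\sinh(j\tau)\sinh\{j(\tau-t)\},\qquad q(t)=\int_t^\tau p(r)z'(r)\,dr.$$
Both $z(0)$ and $z(\tau)$ decrease strictly from $+\infty$ to $-1$ as $\tau$ increases. Let $\tau_0<\tau_1$ be their respective zeros. For $\tau\in[\tau_0,\tau_1]$, set
$$b_\tau=-z(0),\qquad \ell_\tau=q(0)+b_\tau^2/4,\qquad m_\tau=\min_{0\le t\le\tau}\{q(t)+z(t)^2/2\}.$$

**Theorem 4.** *Under Assumptions 1 and 2, the minimax radius for $\mu(1)$ among static analyses is $N^{-\kappa_0/2+o(1)}$, where*
$$\kappa_0=\min_{\tau_0\le\tau\le\tau_1}\frac{m_\tau+b_\tau^2/(2\beta^2)}{\ell_\tau+b_\tau^2/(4\beta^2)}.\tag{3}$$
*This exponent depends only on $(n,\rho)$ and satisfies $0<\kappa_0<1$. Moreover $\kappa\ge\kappa_0$, with equality when $T=1$.*

Every cAI is thus estimable at a polynomial rate. Whenever $2\omega>\kappa_0$, discarding the repeated measurements costs a power of $N$.

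## 7 Discussion

Under Assumption 1, between-person dependence carries information about treatments that responders never received. The results also suggest a design criterion. A tailoring score built from the most informative summary of $U$ has $\omega=0$. Recording more than the response rule uses can make $\omega$ positive, and so make that rule easier to reassess.

There are limitations. Assumption 1 can fail when a few members influence one another directly. The rate results require Gaussian measurements and a cluster-mean rule, so they do not apply directly to ASIC. A positive $\omega$ requires a rank-deficient between-person covariance. Finally, we have evaluated (2) explicitly only for static analyses and for $\omega\ge1/2$, and we have not studied small-sample performance.

# Technical Appendices

Constants may depend on the fixed model parameters and may change from line to line.

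## A1 Proof of Theorem 1

**(a)** Take two laws satisfying Assumption 1 with the same observed law, and write $\mathbb E,\mathbb E'$ for their expectations. They share the seminorm $\|\cdot\|_B$. Define the multilinear form
$$\Delta(f_1,\dots,f_n)=(\mathbb E-\mathbb E')\Big[Y_1(1)\prod_jf_j(H_j)\Big].$$
Conditioning on $\Theta$ factors each expectation. Hence, for $j\ge2$,
$$|\Delta(f_1,\dots,f_n)|\le2\|f_j\|_B\prod_{l\ne j}\|f_l\|_\infty.$$

Randomization gives $\Delta=0$ when $f_1$ vanishes outside $C$ and the other functions vanish outside $L$. The bound lets us replace $f_2$ by any bounded function, then $f_3$, and so on. Since countably many sets $C$ cover $\mathbb R^T$, the restriction on $f_1$ can also be removed.

The signed measures $\mathbb E[Y_1(1);H\in\cdot\,]$ and $\mathbb E'[Y_1(1);H\in\cdot\,]$ therefore agree on rectangles, and so are equal. The continuation term is identified by weighting.

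**(b)** After an affine change of coordinates, $H_j\sim N(0,I)$ and $\mathrm{Cov}(H_1,H_2)=R^2$, with $R$ diagonal and entries in $[0,1)$. Let
$$Pf(h)=\mathbb Ef\big(Rh+(I-R^2)^{1/2}\zeta\big),\qquad\zeta\sim N(0,I).$$
This operator is self-adjoint on Gaussian $L^2$, and $\|f\|_B=\|Pf\|_2$.

Suppose $g\in L^2$ is orthogonal to $Pf$ for all bounded $f$ vanishing outside $L$. Then $Pg=0$ almost everywhere on $L$. Since $Pg$ is real analytic, it vanishes identically. Thus $g$ is orthogonal to every $Pf$, which proves the required density.

**(c)** By finite dimensionality, there is a nonzero bounded $g(\Theta)=\mathbb E[f(H_1)\mid\Theta]$ orthogonal to $\mathbb P(H_1=h\mid\Theta)$ for every $h\in L$. It is not orthogonal to $\mathbb P(H_1=h'\mid\Theta)$ for some $h'\notin L$.

Set $Y_j(-1)=0$. For small $\epsilon>0$, let the $Y_j(1)$ be conditionally independent signs with means
$$\pm\epsilon\,g(\Theta)\,1\{H_j=h_0\}/\mathbb P(H_j=h_0\mid\Theta).$$
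Under both choices, $\mathbb E[Y_j(1)\mid H]=0$ on $\mathcal N$, and $\mathbb E[Y_1(1)Y_2(1)\mid H]$ is the same. The observed laws therefore agree. The cAI that augments exactly the unordered pair $\{h_0,h'\}$ has nonzero means of opposite signs. ∎

## A2 Preliminary Lemmas

Assumptions 1 and 2 hold from now on. Given $U$, the peers' measurements are independent of $(H_1,Y_1(1))$. Therefore
$$\mathbb E[Y_1(1)\mid H]=G(Z,X):=\mathbb E[g(Z,\tilde U)\mid Z,X]$$
for some $g$ with $|g|\le1$. For fixed $Z$, the function $G$ is a Gaussian convolution. It is entire, its derivatives of each order are bounded on $\mathbb R^k$ uniformly in $g$, and
$$|G(x+iy)|\le\exp(y^\top\Omega y/2).\tag{A.1}$$

**Lemma 1.** *Let $w$ range over square-integrable functions of $H$ vanishing outside $\mathcal N$. Then*
$$\inf_w\Big\{\sup_{|g|\le1}|\mathbb E[(\pi-w)G]|+\delta\|w\|_2\Big\}=\sup\{\mathbb E[\pi G]:|g|\le1,\ \|G1_{\mathcal N}\|_2\le\delta\}.$$
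*Calling this value $M(\pi,\delta)$, we have $r_N(\pi)\le C\{M(\pi,N^{-1/2})+N^{-1/2}\}$.*

*Proof.* The function $\mathbb E[(\pi-w)G]+\delta\|w\|_2$ is convex and continuous in $w$. It is affine and weak-* continuous in $g$ on the compact unit ball of $L^\infty$. Sion's minimax theorem allows us to exchange the infimum and supremum. The infimum over $w$ equals $\mathbb E[\pi G]$ if $\|G1_{\mathcal N}\|_2\le\delta$, and $-\infty$ otherwise.

The sample mean of $2\cdot1\{A=1\}w(H)Y_1(A)$ has expectation $\mathbb E[wG]$ and variance at most $2\|w\|_2^2/N$. Chebyshev's inequality gives the second claim. ∎

**Lemma 2.** *Let $E\subset\mathbb R^T$, $|g|\le1/2$, and $G=\mathbb E[g(U)\mid H]$. If $nN\,\mathbb E[1_E(H_1)1_{\mathcal N}G^2]\le1/10$, then*
$$r_N(\pi)\ge|\mathbb E[\pi1_E(H_1)G]|.$$

*Proof.* Let $\Theta=(U,\chi)$, where $\chi$ is a sign with $\mathbb E[\chi\mid U]=\pm g(U)$. Set $Y_j(1)=\chi1_E(H_j)$ and $Y_j(-1)=0$. Both laws satisfy the assumptions, and their targets are $\pm\mathbb E[\pi1_E(H_1)G]$.

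The sign is revealed only in a non-responding cluster with a member in $E$. Given $H$, its two laws have Kullback–Leibler divergence at most $3G^2$. By symmetry, the divergence between the two samples is at most $0.3$. Pinsker's inequality bounds their total variation distance by $0.4$. An estimator with a smaller radius than claimed would require distance at least $0.9$. ∎

Write $e(y)=\mathbb P(\sqrt\omega\,\xi\le-y)$ and $s_0=c\alpha/|\alpha|^2$. When $Z=s_0+Ks$, the conditional probability of non-response is $e(K\alpha^\top s+\gamma^\top X)$.

**Lemma 3.** *Let $|s|\le2$, $|g|\le1$, and $G(X)=\mathbb E[g(\tilde U)\mid X]$. Suppose*
$$\mathbb E[G(X)^2e(K\alpha^\top s+\gamma^\top X)]\le\exp\{-K^2(2-|s|^2/2)\}.$$
*Then, uniformly in $s$ and $g$ as $K\to\infty$,*
$$\mathbb E|G(X)|\le\exp\{-K^2(\kappa-|s|^2/2-o(1))\}.$$

*Proof.* Assume $G\not\equiv0$. Take real $x$ with $V(s,x)\le2$. Choose a closed unit ball $B$ containing $Kx$ and lying in $\{x':\gamma^\top x'\le K\gamma^\top x\}$. On $B$, the density of $X$ times $e$ is at least $\exp[-K^2\{V(s,x)-|s|^2/2\}-O(K)]$. Hence
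$$\|G\|_{L^2(B)}\le\exp[K^2\{V(s,x)/2-1\}+O(K)].$$

The derivative bounds and the Gagliardo–Nirenberg inequality give $\sup_B|G|\le C_\epsilon\|G\|_{L^2(B)}^{1-\epsilon}$ for every $\epsilon\in(0,1)$. Thus, uniformly,
$$K^{-2}\log|G(Kx)|\le V(s,x)/2-1+o(1).$$
When $V(s,x)>2$, the same bound follows from $|G|\le1$.

By (A.1), the function $K^{-2}\log|G(K\,\cdot)|-o(1)$ therefore belongs to $\mathcal S_s$. Definition (2) gives
$$|G(Kx)|e^{-K^2|x|^2/2}\le\exp\{-K^2(\kappa-|s|^2/2-o(1))\}.$$
Integrate over $|x|\le2$. The remaining probability is $e^{-2K^2+o(K^2)}$, which is negligible since $\kappa\le1$. ∎

## A3 Proof of Theorem 2

**Upper bound.** Let $K^2=\frac12\log N$, and suppose $\|G1_{\mathcal N}\|_2\le N^{-1/2}$. Define $d(s)\ge0$ by
$$d(s)^2=e^{K^2(2-|s|^2/2)}\,\mathbb E[G^21_{\mathcal N}\mid Z=s_0+Ks].$$
For $|s|\le2$, the density of $Z$ at $s_0+Ks$ is $e^{-K^2|s|^2/2+O(K)}$. Hence $\int_{|s|\le2}d(s)^2ds\le e^{O(K)}$.

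Apply Lemma 3 to $g(s_0+Ks,\cdot)/\{1+d(s)\}$ and integrate over $s$. By Cauchy–Schwarz,
$$\mathbb E|G|\le e^{-K^2(\kappa-o(1))}\int_{|s|\le2}\{1+d(s)\}\,ds+e^{-2K^2+o(K^2)}\le N^{-\kappa/2+o(1)}.$$
Lemma 1 now gives the upper bound uniformly in $\pi$.

**Lower bound.** We use the following form of the $L^2$ extension theorem (Ohsawa and Takegoshi, 1987; Ohsawa, 1988). If $\varphi$ is plurisubharmonic on $\mathbb C^k$ and $\varphi(\zeta_0)>-\infty$, there is an entire $F$ with
$$|F(\zeta_0)|^2=e^{\varphi(\zeta_0)},\qquad\int_{\mathbb C^k}\frac{|F|^2e^{-\varphi}}{(1+|\zeta-\zeta_0|^2)^{k+1}}\le C_k.$$

*Step 1: a nonnegative entire function.* Choose $s,x_*,u$ whose value in (2) is at most $\kappa+\epsilon$, and fix $\theta\in(0,1)$. Apply the extension theorem with $\varphi(\zeta)=\theta K^2u(\zeta/K)$ and $\zeta_0=Kx_*$. The submean inequality gives
$$|F(\zeta)|^2\le C(1+|\zeta-\zeta_0|^2)^{k+1}\exp\Big\{\max_{|\zeta'-\zeta|\le1}\varphi(\zeta')\Big\}.$$
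For a small fixed $h>0$, put
$$G_0(\zeta)=F(\zeta)\overline{F(\bar\zeta)}\exp\{-h(\zeta-\zeta_0)^\top(\zeta-\zeta_0)\}.$$
This function is entire and is nonnegative on $\mathbb R^k$. For some $\theta'<1$, it satisfies
$$G_0(Kx_*)=e^{\theta K^2u(x_*)},\qquad|G_0(x+iy)|\le Ce^{\theta'y^\top\Omega y/2},\tag{A.2}$$
with $C$ independent of $K$. Upper semicontinuity of $u$ also gives, for real $x$,
$$\limsup_{K\to\infty}K^{-2}\log|G_0(\zeta_K)|\le\theta u(x)\quad\text{whenever }\zeta_K/K\to x.\tag{A.3}$$

*Step 2: a bounded outcome regression.* Let $W,W'$ be independent $N(0,\Omega^{-1})$ vectors, and set $g_0(x)=\mathbb EG_0(x+iW)$. This function is real, and it is uniformly bounded by (A.2). The law of $W'+iW$ is invariant under multiplication by unit complex numbers. The mean value property therefore gives $\mathbb Eg_0(x+W')=G_0(x)$.

Let $E$ correspond to the ball $|Z-s_0-Ks|\le1$. Define
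$$g(U)=c_1\,g_0\big(\Lambda^{-1/2}\{U-\mathbb E[U\mid Z=s_0+Ks]\}\big),$$
with a constant $c_1>0$ ensuring $|g|\le1/2$. When $H_1\in E$, we have $G=\mathbb E[g(U)\mid H]=c_1G_0(X+\Delta_Z)$, where $\Delta_Z$ is real, bounded, and depends only on $Z$.

*Step 3: indistinguishability.* Suppose $H_1\in E$ and $X/K\to x$. The logarithm of the density of $(Z,X)$ times the non-response probability, divided by $K^2$, then has upper limit at most $-V(s,x)$. Since $u\le\min(0,V/2-1)$ and $V\ge0$, we have $2\theta u-V\le-2\theta$.

Use (A.3) and compactness on $|x|\le2$, and the Gaussian tail bound elsewhere. This gives
$$\mathbb E[1_E(H_1)1_{\mathcal N}G^2]\le e^{-2\theta K^2+o(K^2)}.$$
With $K^2=(\log N)/(2\theta^2)$, Lemma 2 applies for large $N$.

*Step 4: separation.* By (A.2), (A.3) and Cauchy's derivative estimate, $G_0\ge G_0(Kx_*)/2$ on a real ball about $Kx_*$ of radius $e^{-o(K^2)}$. Since $G_0\ge0$ and $u(x_*)\le0$,
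$$\mathbb E[1_E(H_1)G]\ge\exp\Big[-K^2\Big\{\tfrac12(|s|^2+|x_*|^2)-\theta u(x_*)+o(1)\Big\}\Big]\ge e^{-K^2(\kappa+\epsilon+o(1))}.$$
Let $\epsilon\downarrow0$ and $\theta\uparrow1$. ∎

## A4 Proof of Theorem 3

**Parametric rates.** Suppose $\omega>0$. Let
$$e_*=\mathbb P(\mathcal N\mid Z,X)=\Phi\Big(\frac{c-\alpha^\top Z-\gamma^\top X}{\sqrt\omega}\Big),\qquad\bar\pi=\mathbb E[\pi\mid Z,X].$$
The weight $w=1_{\mathcal N}\bar\pi/e_*$ has zero bias, because $G$ is a function of $(Z,X)$. Its second moment is $\mathbb E[\bar\pi^2/e_*]$.

For a finite cutoff, this moment is finite because $\Phi(y+d)^2/\Phi(y)$ is bounded in $y$ for each $d$. For arbitrary $\pi$, it is at most $\mathbb E[1/e_*]$, which is finite when $(1-\omega)/\omega<1$. This proves the $O(N^{-1/2})$ claims in (a) and (b).

**Necessity in (a).** If $\omega=0$, then $\Sigma v$ lies in the range of $\Gamma$. So $\bar S$ is a function of $\hat U=\mathbb E[U\mid H]$.

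Suppose $r_N(\pi)=O(N^{-1/2})$. Apply Lemma 2, with $E=\mathbb R^T$, to multiples of order $N^{-1/2}$ of a bounded $g(U)$. It gives $|\mathbb E[\pi G]|\le C\|G1_{\mathcal N}\|_2$, with $C$ independent of $g$. The Riesz representation theorem supplies a square-integrable $w(\hat U)$, vanishing outside $\mathcal N$, such that $\mathbb E[w-\pi\mid U]=0$.

The conditional laws of $\hat U$ given $U$ form a full Gaussian location family, which is complete. Thus $w=\pi$ almost surely. This is impossible on $\{c<\bar S\le c'\}$.

**Strict inequality in (b).** Let $b=(s,x_*)$ be a small positive multiple of $(\alpha,\gamma)$. For every real vector $y=(s',x)$,
$$b^\top y-\omega|b|^2\le V(y)/2.$$
This is immediate when $b^\top y\le0$. Otherwise it follows from $V(y)\ge(b^\top y)^2/(2\omega|b|^2)$. Consequently, the pluriharmonic function
$$u(\zeta)=-1+b^\top(s,\operatorname{Re}\zeta)-\omega|b|^2-\tfrac12\operatorname{Re}\{(\zeta-x_*)^\top\Omega(\zeta-x_*)\}$$
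satisfies the second constraint defining $\mathcal S_s$. For small $b$ it is negative on $\mathbb R^k$, so it satisfies the first as well. Its value in (2) at $x_*$ is $1-(1/2-\omega)|b|^2$, which is below 1 when $\omega<1/2$.

**Part (c).** The lower bound is immediate for $\omega=0$. For $\omega>0$, put $Q=(|s|^2+|x|^2)/2$. Cauchy–Schwarz gives $V\le Q/\omega$, so
$$Q-u(x)\ge\max\{Q,\ 1+Q-Q/(2\omega)\}\ge\min(1,2\omega).$$

For the upper bound, let $X_j^*$ be $\mathbb E[\bar S\mid H_j,U]$, standardized. Its correlation with $\bar S$ is $\sqrt{1-\bar\omega}$. Compare the two laws with $Y_j(1)=\pm1\{X_j^*>K\}$ and $Y_j(-1)=0$. A cluster distinguishes them with probability at most
$$n\,\mathbb P(X_1^*>K,\ \bar S\le c)\le e^{-K^2/(2\bar\omega)+O(K)}.$$
With $K^2=2(\bar\omega+\epsilon)\log N$, the total variation distance between the samples tends to zero. The targets differ by $N^{-\bar\omega-\epsilon+o(1)}$. Theorem 2 gives $\kappa\le2\bar\omega$. ∎

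## A5 The Static Exponent

Here $T=k=1$, $\Omega=a$ and $\omega=0$. With signs chosen so that $\alpha,\gamma>0$, we have $\alpha/\gamma=\beta$. Membership in $\mathcal S_s$ means that $u$ is subharmonic and
$$u(x+iy)\le ay^2/2,\qquad u(x)\le x^2/4-(1-s^2/4)\quad\text{for }x\le-\beta s.$$
We apply the maximum principle twice on the cylinder
$$\mathcal C=\{0\le\operatorname{Re}t\le\tau\}/2\pi i\mathbb Z,$$
first to the Laplace transform of a weight and then to $u$. We omit the subscript $\tau$ when it is fixed.

### A5.1 Lemmas and Proofs

**Lemma 4.** *The functions $z(t)$ and $p(t)-1/(e^t-1)$ extend holomorphically to a neighborhood of $\mathcal C$, and $\operatorname{Re}q$ is single-valued and harmonic there. In addition:*

1. *On $\operatorname{Re}t=0$, $z$ is real, $z\le-b$, and $-\operatorname{Re}q=z^2/4-\ell$. For $t\ne0$, also $\operatorname{Re}p=z/2$.*
2. *On $\operatorname{Re}t=\tau$, $p=-ia\operatorname{Im}z$ and $-\operatorname{Re}q=a(\operatorname{Im}z)^2/2$.*
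3. *On $(0,\tau]$, $z$ increases and $p$ decreases from $+\infty$ to $0$.*

*Proof.* We have $z_j>0$, $z_j=O(e^{-2j\tau})$, and $az_j\sinh^2(j\tau)=1+z_j/2$. Thus
$$p(t)=\sum_{j\ge1}(1+z_j/2)\frac{\sinh\{j(\tau-t)\}}{\sinh(j\tau)}.$$
After subtracting $e^{-jt}$ from each term, the series converges for $|\operatorname{Re}t|<2\tau$, as does the series for $z$.

At $t=i\vartheta$, the subtracted series has real part $\frac12\sum_jz_j\cos(j\vartheta)$, while $\operatorname{Re}\{1/(e^t-1)\}=-1/2$. Hence $\operatorname{Re}p=z/2$. Substituting $t=\tau+i\vartheta$ gives $p=-ia\operatorname{Im}z$.

Since $z'(0)=0$, the product $pz'$ has no pole. Integrating $\operatorname{Re}(p\,dz)$ along the two boundary lines gives the formulas for $\operatorname{Re}q$, and shows that its period is zero. The inequality $z\le-b$ and the monotonicity claims hold term by term. ∎

**Lemma 5.** *For each $\tau\in[\tau_0,\tau_1]$ and all large $K$, there is $g$ with $|g|\le1$ such that $G=\mathbb E[g(\tilde U)\mid X]$ satisfies*
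$$\|G1\{X\le-Kb\}\|_2\le e^{-K^2\ell},\qquad\mathbb EG\ge K^{-C}e^{-K^2m}.$$

*Proof.* Let $w(X)$ vanish for $X>-Kb$, put $R=\mathbb E[w-1\mid\tilde U]$, and let
$$\epsilon=\|R\|_1+e^{-K^2\ell}\|w\|_2.$$
By the minimax argument of Lemma 1, it suffices to prove $\epsilon\ge K^{-C}e^{-K^2m}$ uniformly in $w$. We may assume $\epsilon\le1/2$, so that $\|w\|_2\ge\mathbb Ew\ge1/2$.

Define the entire function $f(\zeta)=\mathbb E[w(X)e^{\zeta X-\zeta^2/2}]$. Then $f(0)\ge1/2$, and $f(\zeta)\to0$ along the positive real axis. We need three bounds on $f'$.

First, Cauchy–Schwarz gives
$$|f'(\zeta)|\le\epsilon(1+|\zeta|)e^{K^2\ell+|\zeta|^2/2}.\tag{A.4}$$

Second, for real $y$,
$$f(iy)-1=e^{(1+1/a)y^2/2}\,\mathbb E[Re^{iy\tilde U}].$$
Splitting at $|\tilde U|=K^2$ and using $\|R\|_2\le3\epsilon e^{K^2\ell}$ gives $\mathbb E|R\tilde U|\le2K^2\epsilon$ for large $K$. Therefore
$$|f'(iy)|\le C\epsilon(K^2+|y|)e^{(1+1/a)y^2/2}.\tag{A.5}$$

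Third, on any fixed half-plane $\operatorname{Re}\zeta\ge-C'$, the support of $w$ gives
$$|f'(\zeta)|\le C_{w,K,C'}(1+|\zeta|)\,|e^{-Kb\zeta-\zeta^2/2}|.\tag{A.6}$$

Put $\psi=\operatorname{Re}(pz-p^2/2+q)$. By Lemma 4,
$$\psi=\ell+|p|^2/2\ \text{ on }\operatorname{Re}t=0,\qquad\psi=(1+1/a)|p|^2/2\ \text{ on }\operatorname{Re}t=\tau.$$
Consider the subharmonic function
$$\Psi(t)=\log|f'(Kp(t))|+\log|1-e^{-t}|-K^2\psi(t).$$
Bounds (A.4) and (A.5) give $\Psi\le\log(CK^2\epsilon)$ on the boundary of $\mathcal C$, except possibly at $t=0$.

Near that point, $\operatorname{Re}p$ is bounded below on $\mathcal C$, and $pz=-bp+O(t)$. Thus (A.6) shows that $\Psi$ is bounded above. The maximum principle permits one exceptional boundary point for such a function, so $\Psi\le\log(CK^2\epsilon)$ throughout.

On the real segment,
$$d\psi=(z-p)\,dp,\qquad d(q+z^2/2)=(z-p)\,dz.$$
The increasing function $z-p$ has exactly one zero in $(0,\tau]$. There $\psi$ is maximal, $q+z^2/2$ is minimal, and the two are equal. Hence $\psi\le m$. It follows that
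$$\frac12\le\int_0^\infty|f'(\zeta)|\,d\zeta\le CK^3\epsilon\,e^{(K^2-1)m}\int_0^\tau\frac{e^{\psi(t)}|p'(t)|}{1-e^{-t}}\,dt.$$
The last integral is finite, because $\psi\le C+Cp-p^2/2$ and $(1-e^{-t})^{-1}\le p+C$. This proves the bound on $\epsilon$. ∎

### A5.2 Proof of Theorem 4

The ratio in (3) is continuous in $\tau$. It is positive, because $b_\tau$ vanishes only at $\tau_0$ and $m_\tau$ only at $\tau_1$. At $\tau_0$ it is at most 1. Thus $0<\kappa_0\le1$. We first show that $\kappa=\kappa_0$ when $T=1$.

**The inequality $\kappa\le\kappa_0$.** Take a minimizing $\tau$. Choose $\lambda>0$ with $\lambda^2\{\ell+b^2/(4\beta^2)\}=1$, and put $s=\lambda b/\beta$. Lemma 5, with $\lambda K$ in place of $K$, supplies a function satisfying the hypothesis of Lemma 3. Comparing their conclusions gives $\kappa\le\lambda^2m+s^2/2=\kappa_0$.

**The inequality $\kappa\ge\kappa_0$.** Let $u\in\mathcal S_s$. We may assume $|s|<2$, since otherwise the value in (2) is at least 2. Put $b'=\beta s_+$ and $\ell'=1-s^2/4$. We claim that, for all real $x$,
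$$x^2/2-u(x)+s_+^2/2\ge\kappa_0(\ell'+s_+^2/4).\tag{A.7}$$

Suppose first that $b'^2/\ell'\le b_{\tau_1}^2/\ell_{\tau_1}$. By continuity, there are $\tau\in[\tau_0,\tau_1]$ and $\lambda>0$ with $(b',\ell')=(\lambda b_\tau,\lambda^2\ell_\tau)$. Lemma 4 shows that the subharmonic function
$$u(\lambda z(t))+\lambda^2\operatorname{Re}q(t)$$
is nonpositive on both boundaries of $\mathcal C$, and hence throughout. This gives $x^2/2-u(x)\ge\lambda^2m_\tau$ for $-b'\le x\le\lambda z(\tau)$. The same bound holds for larger $x$ because $u(x)\le0$, and for smaller $x$ because $u(x)\le x^2/4-\ell'$. Now (3) gives (A.7).

Otherwise, take $\lambda=b'/b_{\tau_1}$, so that $\ell'<\lambda^2\ell_{\tau_1}$. Since $m_{\tau_1}=0$, (3) gives $s_+^2/2\ge\kappa_0(\ell'+s_+^2/4)$. Again (A.7) follows.

Adding $(s^2-s_+^2)/2$ to (A.7) shows that every value in (2) is at least $\kappa_0$. Hence $\kappa=\kappa_0$ for $T=1$, and Theorem 3(b) gives $\kappa_0<1$.

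For general $T$, retaining only the scores maps the model onto the model with $T=1$ and the same $(n,\rho)$. Every law in the latter model arises in this way: adjoin the remaining components of $U$ to $\Theta$ independently, and let outcomes depend on $H_j$ only through $S_j$. Static analyses therefore have exponent $\kappa_0$, and $\kappa\ge\kappa_0$. ∎

## A6 Estimated Measurement Parameters

Suppose $k$ is known. Moment estimators from half the clusters recover $(\nu,\Gamma,\Sigma)$ at rate $N^{-1/2}$, up to a rotation of $U$. Round them to a grid of that mesh, and reserve $N'=o(N)$ further clusters.

Replace the true parameters by the estimates, keeping the law of $\Theta$ and the outcome law given $(\Theta,H_j)$. This is a bijection between the two model classes. Uniformly over them, it changes $\mu(\pi)$ by $O_p(N^{-1/2})$, and it changes the law of the reserved sample by $O_p(\sqrt{N'/N})$ in total variation.

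Our upper bounds hold at any fixed confidence level, so they transfer in both directions between the classes. An estimator that is nearly minimax at level 99% for the estimated parameters therefore attains these bounds at the true parameters, with $N'$ in place of $N$. Since $N/N'$ may diverge arbitrarily slowly, the exponents are unchanged.
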